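# Understanding the Outlier Sensitivity of Contrastive Learning via the Stability of Uniform Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

InfoNCE at temperature $\tau$ performs distributionally robust optimization (DRO) over negative samples. In high dimension it can give one outlier about $e^{1/\tau}$ times the average weight. We determine how far reweighting can reduce this factor, for infinitely many negatives, aligned positives and cosine similarity in dimension $d\ge3$. We consider all continuous unimodal weightings that are as robust as InfoNCE at the uniform embedding and keep that embedding linearly stable.

1. For $1/d\le\tau\le1$, the smallest possible factor is $\exp\Theta(\tau^{-1/2}+\tau^{-3/2}d^{-1/2})$.
2. When $\tau\to0$ and $d\tau^2\to\infty$, it is $\exp((\pi+o(1))/\sqrt\tau)$.
3. When $d$ is large enough in terms of $\tau$, the latter rate is attained by a $\phi$-divergence DRO loss whose unique minimizer is the uniform distribution.

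We also show that the Gaussian reweighting ADNCE makes the uniform embedding linearly unstable for every choice of its parameters.

## 1 Introduction

Contrastive learning (CL) pulls positive pairs together and pushes negative pairs apart. Wu et al. [1] interpret the InfoNCE loss as DRO over the negative distribution. The worst-case distribution weights a negative of similarity $t$ in proportion to $e^{t/\tau}$. They observe that this makes InfoNCE sensitive to outliers, and they propose ADNCE, which multiplies the weights by a Gaussian. They also consider other unimodal weights and other $\phi$-divergences, and leave the choice of the best reweighting open.

The exponential weights also serve a second purpose: they make the uniform distribution on the sphere optimal [2]. This raises two questions. *1) Can the hardest negatives be down-weighted without losing uniformity? 2) If robustness and uniformity are both kept, how small can the weight of an outlier be?*

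We study both in the population setting with aligned positives, and measure robustness at the uniform embedding. The answer to the first question is restrictive. Any weighting that keeps the uniform embedding linearly stable is largest at the hardest negative. ADNCE is never stable, even when its weights are increasing.

For the second question we prove matching lower and upper bounds over unimodal weightings. The lower bound uses harmonic extension to turn a weighting, in any dimension, into a bounded analytic function that is monotone on a radius of the unit disc. We then prove a sharp growth estimate for such functions. When $\tau\to0$ and $d\tau^2\to\infty$, the conclusion is that **$e^{1/\tau}$ can be improved to $e^{(\pi+o(1))/\sqrt\tau}$, and no further.**

Finally, we give a closed-form weighting with exponent of order $1/\sqrt\tau$ in this regime, and a second construction that attains the constant $\pi$. In sufficiently high dimension, a small modification of the second is the worst-case distribution of a $\phi$-divergence. So the optimal rate is reached within the framework of [1].

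## 2 Related Work

**Reweighting negatives.** Chuang et al. [3] correct for false negatives, Robinson et al. [4] emphasize hard ones, and Tian [5] treats pair weights as design variables. Erol et al. [6] modify the softmax near maximal similarity. The closest conceptual precedent is the uniformity–tolerance dilemma of Wang and Liu [7], who study it mainly through the choice of temperature. Whiteley [8] shows that a finite-sample error bound for decoupled InfoNCE must depend exponentially on $1/\tau$. These works concern particular losses. We know of no earlier sensitivity lower bound that holds across weightings.

**Uniformity.** Wang and Isola [2] established uniformity for InfoNCE. Lu et al. [9] study other divergences, and Koromilas et al. [10] give a complete monotonicity condition that suffices for kernel losses. The link between uniform minimizers and nonnegative Gegenbauer coefficients is classical [11, 12]. Our stability criterion adapts it to weights normalized separately for each anchor.

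**Extremal problems.** Our lower bound borrows the variation-diminishing argument [13] and the contour integral behind quadrature at Bessel zeros [14, 15]. Our upper bound uses squared kernel polynomials, as in Bernstein's problem for monotone polynomials (see [16]). The theorem of Bergweiler and Eremenko [17] suggested that requiring positive coefficients would not change the exponent, although our construction does not use it.

## 3 Reweighting as a Trade-off

In this section we define sensitivity, robustness and stability, and then state the inequality that links them.

**Notation.** Embeddings lie on $\mathbb S^{d-1}$, $d\ge3$, and have law $\rho$. Positive pairs are perfectly aligned, so only the negative term of the loss varies. Let $U$ be the uniform law and let $T=\langle x,y\rangle$ for $y\sim U$. An unmarked $\mathbb E$ refers to $T$. We write $\kappa=1/\tau$.

Let $P_k$ be the Gegenbauer polynomials of $\mathbb S^{d-1}$, with $P_k(1)=1$. Let $N_k$ be the dimension of the space of spherical harmonics of degree $k$, and put $\hat g_k=\mathbb E[g(T)P_k(T)]$.

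### 3.1 Motivation

A *weighting* is a continuous function $w:[-1,1]\to[0,\infty)$ with $\mathbb Ew(T)=1$. It is *unimodal* if every set $\{w>c\}$ is an interval. It assigns to the anchor $x$ the negative distribution

$$Q_x(dy)=\frac{w(\langle x,y\rangle)}{Z_\rho(x)}\rho(dy),\qquad Z_\rho(x)=\int w(\langle x,y\rangle)\rho(dy).$$

Training descends $\mathbb E_{x\sim\rho}\mathbb E_{y\sim Q_x}\langle x,y\rangle$ with the weights held fixed. Up to a constant factor, this is the gradient of each of the following losses.

- **InfoNCE** has $w_\tau(t)\propto e^{t/\tau}$.
- **ADNCE**, with its weights detached as in [1], has $w(t)\propto\exp\big(t/\tau-(t-\mu)^2/2\sigma^2\big)$.
- **CL-DRO**, with its Lagrange multiplier fixed and absorbed into $\phi$, has negative term
$$\mathcal U_\phi(\rho)=\int\min_{\lambda\in\mathbb R}\Big\{\lambda+\int\phi^*(\langle x,y\rangle-\lambda)\rho(dy)\Big\}\rho(dx).$$
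We take $\phi$ continuous, strictly convex and superlinear on $[0,\infty)$, with $\phi(1)=0$. At $\rho=U$ the optimal $\lambda_0$ does not depend on $x$, and the weighting there is $w_\phi(t)=(\phi^*)'(t-\lambda_0)$.

All three weightings are unimodal, since the first two are log-concave and the third is nondecreasing.

**Definition 3.1.** The *sensitivity* of $w$ is $S(w)=\max w$. Its *hardness* is $h(w)=d\,\mathbb E[Tw(T)]$. We call $w$ *$\tau$-robust* if $h(w)\ge h(w_\tau)$.

At the uniform embedding, a fraction $\delta$ of outliers can capture a share $\delta S/(1-\delta+\delta S)$ of the weight. Thus $1/S$ is the scale of contamination that the loss tolerates.

Robustness is the DRO guarantee of [1], evaluated at the uniform embedding. Put $\eta=\mathbb E[w_\tau\log w_\tau]$. The Donsker–Varadhan inequality gives

$$\max_{D_{KL}(Q\|U)\le\eta}\mathbb E_Q\langle x,y\rangle=\mathbb E[Tw_\tau(T)].$$

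Hence $w$ is $\tau$-robust exactly when its reweighted loss dominates the loss under every negative distribution in this KL ball.

### 3.2 Understanding Reweighting from Stability

Let $H'=w$. Each point moves both as an anchor and as a negative. The training flow is therefore $\partial_s\rho=-\operatorname{div}(\rho V_\rho)$, where

$$V_\rho(x)=-\int\Big(\frac1{Z_\rho(x)}+\frac1{Z_\rho(y)}\Big)\nabla_xH(\langle x,y\rangle)\,\rho(dy)$$

and $\nabla$ is the spherical gradient. The law $U$ is stationary. Linearizing at $U$ (Appendix A.1) shows that a harmonic of degree $k\ge1$ grows at rate

$$\gamma_k=-k(k+d-2)(2-\hat w_k)\hat H_k.\tag{1}$$

**Definition 3.2.** The *instability* of $w$ is the normalized total growth rate

$$I(w)=\frac1{d-1}\sum_{k\ge1}N_k\max(\gamma_k,0)\in[0,\infty].$$

We call $w$ *stable* if $I(w)=0$.

**Lemma 3.3.** *Every weighting satisfies $\sum_jN_j|\hat w_j|\le w(1)+2I(w)$. If $w$ is stable, then all $\hat w_j\ge0$ and $S(w)=w(1)=\sum_jN_j\hat w_j$. A weighting given by a power series with nonnegative coefficients is stable.*

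In particular, InfoNCE is stable, and a stable weighting always gives its largest weight to the hardest negative.

**Proposition 3.4.** *(i) If $U$ minimizes $\mathcal U_\phi$, then $w_\phi$ is stable. (ii) ADNCE is not stable for any $d\ge3$, $\tau>0$, $\mu\in\mathbb R$ and $\sigma>0$.*

The proofs are in Appendices A.1 and A.2.

### 3.3 Understanding Sensitivity from Hardness

**A. Worst-case outliers.**

**Theorem 3.5 (Lower bound).** *There is an absolute constant $c>0$ such that, for every $d\ge3$ and every unimodal weighting of hardness $h\ge1$,*

$$S(w)+2I(w)\ \ge\ \max\Big\{\frac ch\,e^{\pi\sqrt h},\ \exp\Big(\frac{\pi h^{3/2}}{24\sqrt d}\Big)\Big\}.$$

The theorem does not assume stability. Any sensitivity saved below the bound must reappear as instability.

**B. False negatives.** The bound is not confined to exact copies of the anchor. Let

$$p_u(t)=(1-u^2)(1-2ut+u^2)^{-d/2}$$

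be the Poisson kernel. It is the density, relative to $U$, of a cloud of points whose mean similarity to the anchor is $u$.

**Corollary 3.6.** *Let $w$ be stable and unimodal with hardness $h$. If $0<u<1$ and $uh\ge1$, then the average weight on this cloud satisfies $\mathbb E[p_u(T)w(T)]\ge c\,e^{\pi\sqrt{uh}}/(uh)$.*

Both results are proved in Appendix A.3.

## 4 Relations among Sensitivity, Temperature and Dimension

Define

$$S^*(d,\tau)=\inf\{S(w):\ w\text{ is unimodal, stable and }\tau\text{-robust}\}.$$

InfoNCE is admissible. Since $1\le\mathbb Ee^{\kappa T}\le e^{\kappa^2/2d}$, it has $\kappa-\kappa^2/2d\le\log S(w_\tau)\le\kappa$.

**Theorem 4.1 (Optimal sensitivity).**

*(i) Uniformly over $d\ge3$ and $1/d\le\tau\le1$,*

$$\log S^*(d,\tau)=\Theta\big(\tau^{-1/2}+\tau^{-3/2}d^{-1/2}\big).$$

*(ii) If $\tau\to0$ and $d\tau^2\to\infty$, then*

$$\log S^*(d,\tau)=\frac{\pi+o(1)}{\sqrt\tau}.$$

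The proof is in Appendix A.6.

**Dependence on the radius.** At the uniform embedding, the approximation in [1, Corollary 3.4] associates a constant KL radius with $\tau\asymp d^{-1/2}$. For such $\tau$, InfoNCE has sensitivity $\exp\Theta(d^{1/2})$ and the optimum is $\exp\Theta(d^{1/4})$. When $\tau\asymp1/d$, the exponent of InfoNCE is already optimal up to a constant factor.

**Both hypotheses are needed.** Suppose $d\ge24\kappa^2$.

- Without unimodality, take $w\propto(1+\kappa t)^2$. It is stable, its hardness is $2\kappa/(1+\kappa^2/d)\ge\kappa$, and $S\le(1+\kappa)^2$. For large $\kappa$ it weights the easiest negatives almost as heavily as the hardest.
- Without stability, take $w=1+\operatorname{clip}(2\kappa t)$, clipping to $[-1,1]$. It is nondecreasing and has $S\le2$. From $x\operatorname{clip}(x)\ge x^2-x^4$ and $\mathbb ET^4\le3/d^2$, its hardness is at least $2\kappa(1-12\kappa^2/d)\ge\kappa$.

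Both examples are $\tau$-robust, because $h(w_\tau)\le\kappa$ by (5) below.

## 5 Method

### 5.1 An Explicit Weighting

Replace the exponential in the weights by

$$B(u)=\sum_{n\ge0}\frac{(2n)!}{(n+1)!\,n!^3}u^n=1+u+\frac{u^2}2+\frac{5u^3}{36}+\cdots.$$

**Proposition 5.1.** *Let $1\le\kappa\le d/512$ and $\beta=512\kappa(1+\kappa^2/d)$. Then $w(t)\propto B(\beta t)$ is a nondecreasing stable weighting with $h(w)\ge\kappa$ and $\log S(w)\le4\sqrt\beta$.*

The proof is in Appendix A.4. The factor 512 only serves to make the statement uniform. As $d\to\infty$, the weightings proportional to $B(t/\tau)$ and $e^{t/\tau}$ both have hardness tending to $1/\tau$. Their sensitivities tend to the following values.

| $\tau$ | InfoNCE: $e^{1/\tau}$ | $B(1/\tau)$ |
|---|---|---|
| 0.1 | $2.2\times10^4$ | $1.3\times10^3$ |
| 0.05 | $4.9\times10^8$ | $1.2\times10^5$ |

### 5.2 Attaining the Constant $\pi$

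The function $B$ is positive and increasing on the whole real line, which is more than we need. Imposing these conditions only on $[-1,1]$ lets us replace the constant 4 by $\pi$.

**Proposition 5.2.** *For $0<\epsilon\le1/4$ there are $\kappa_0$ and $C$ with the following property. For every $\kappa\ge\kappa_0$ there is a power series $v$, with nonnegative coefficients and radius of convergence greater than 1, that is positive and nondecreasing on $[-1,1]$ and satisfies*

$$v(0)=1,\qquad v'(0)=(1+\epsilon)\kappa,\qquad v(t)\le e^{C\kappa|t|}\ \ (|t|\le1),\qquad\log v(1)\le(\pi+13\epsilon)\sqrt\kappa.$$

**Theorem 5.3.** *For every $\epsilon>0$, every $\tau\le\tau_0(\epsilon)$ and every $d\ge d_0(\epsilon,\tau)$, there is a $\phi$ as in Section 3.1 such that $w_\phi$ is $\tau$-robust, $S(w_\phi)\le e^{(\pi+\epsilon)/\sqrt\tau}$, and $U$ is the unique minimizer of $\mathcal U_\phi$ over all probability measures on $\mathbb S^{d-1}$.*

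The proofs are in Appendices A.5 and A.7. By Proposition 3.4(i) and Theorem 4.1(ii), no choice of $\phi$ can replace $\pi$ in Theorem 5.3 by a smaller constant.

## 6 Conclusion and Limitations

Among unimodal, stable and $\tau$-robust weightings, we found the order of the optimal sensitivity exponent for $1/d\le\tau\le1$. We found its exact constant when $\tau\to0$ and $d\tau^2\to\infty$.

The analysis has three main limitations. 1) It assumes infinitely many negatives and free, aligned embeddings, and it measures robustness and sensitivity at the uniform embedding. 2) Instability may consist of many slowly growing modes, so Proposition 3.4 does not contradict the empirical gains of ADNCE. 3) We have not trained with the new weightings and make no claim about downstream accuracy.

## A Appendix of Proofs

Inside integrals we abbreviate $\langle x,y\rangle$ to $t$. We use the following standard facts [11, 12, 18].

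- On $[-1,1]$ we have $|P_k|\le1$, and $\mathbb EP_k^2=1/N_k$.
- (Funk–Hecke.) If $Y$ is a spherical harmonic of degree $k$, then $\int g(t)Y(y)U(dy)=\hat g_kY(x)$.
- (Schoenberg.) A continuous $g$ is a positive definite kernel on the sphere if and only if all $\hat g_k\ge0$.
- For $|u|<1$ we have $p_u=\sum_kN_ku^kP_k$.

### A.1 Proof of Equation (1) and Lemma 3.3

Let $\rho=(1+\varepsilon Y)U$ with $Y$ of degree $k\ge1$. Then $Z_\rho=1+\varepsilon\hat w_kY$ and $\rho/Z_\rho=(1+\varepsilon(1-\hat w_k)Y+O(\varepsilon^2))U$. Hence

$$V_\rho=-\varepsilon(2-\hat w_k)\hat H_k\nabla Y+O(\varepsilon^2).$$

Since $\Delta Y=-k(k+d-2)Y$, this gives (1).

For the lemma we may assume $I(w)<\infty$. The polynomials $R_k=P_k'/P_k'(1)$, $k\ge1$, are the normalized Gegenbauer polynomials of $\mathbb S^{d+1}$. The Gegenbauer differential equation gives

$$P_k'(1)=\frac{k(k+d-2)}{d-1},\qquad\mathbb E[(1-T^2)g'P_k']=k(k+d-2)\hat g_k\quad(g\in C^1).$$

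Taking $g=H$ and $g=P_k$ shows that the coefficient of $R_k$ in $w$ is

$$b_k=\frac{k(k+d-2)}{d-1}N_k\hat H_k.$$

As $|\hat w_k|\le1$, equation (1) gives $\sum_kb_k^-\le I(w)$.

The Poisson integral of $w$ on $\mathbb S^{d+1}$ converges to its boundary value, so $\sum_kb_kr^{k-1}\to w(1)$ as $r\uparrow1$. Monotone convergence yields

$$\sum_k|b_k|=w(1)+2\sum_kb_k^-\le w(1)+2I(w).$$

In particular, $w=\sum_kb_kR_k$ uniformly.

Each $R_k$ is positive definite on $\mathbb S^{d+1}$, and hence on $\mathbb S^{d-1}$. Since $R_k(1)=1$, it is a convex combination of the $P_j$. Therefore $\sum_jN_j|\hat w_j|\le\sum_k|b_k|$, which proves the first claim.

If $w$ is stable, then all $b_k\ge0$. So all $\hat w_j\ge0$, and $w\le\sum_jN_j\hat w_j=w(1)$.

Finally, each $t^j$ is positive definite. If $w$ has nonnegative Taylor coefficients, then $\hat H_k\ge0$ for $k\ge1$, so $w$ is stable. ∎

### A.2 Proof of Proposition 3.4

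(i) Put $H(t)=\phi^*(t-\lambda_0)$. Choosing $\lambda=\lambda_0$ for every anchor gives

$$\mathcal U_\phi((1+\varepsilon Y)U)\le\mathcal U_\phi(U)+\varepsilon^2\hat H_k\int Y^2\,dU.$$

Minimality forces $\hat H_k\ge0$ for every $k\ge1$.

(ii) The ADNCE weighting extends to an entire function. The Gegenbauer series of an entire function converges to it throughout $\mathbb C$ [18, Theorem 9.1.1]. For $t\ge1$ we have $P_j(t)\ge1$. If $w$ were stable, Lemma 3.3 would give $w(t)\ge\hat w_0=1$ for all $t\ge1$. But $w(t)\to0$ as $t\to\infty$. ∎

### A.3 Proof of Theorem 3.5 and Corollary 3.6

We begin with two lemmas. The first concerns the harmonic extension

$$G(u)=\mathbb E[p_u(T)w(T)]=\sum_jN_j\hat w_ju^j.\tag{2}$$

It is nonnegative on $(-1,1)$, with $G(0)=1$ and $G'(0)=h(w)$.

**Lemma A.1.** *If $w$ is unimodal and $h(w)>0$, then $G$ is nondecreasing on $(-1,0]$.*

*Proof.* We first show that

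$$G(u_2)\ge\min\{G(u_1),G(u_3)\}\qquad(-1<u_1<u_2<u_3<1).\tag{3}$$

Suppose instead that $G(u_2)<a<\min\{G(u_1),G(u_3)\}$. Then $\{w>a\}$ is an interval with endpoints $t_-<t_+$.

Put $\beta_i=2u_i/(1+u_i^2)$, so that $\beta_1<\beta_2<\beta_3$. Use the increasing coordinate $s=t/(1-\beta_2t)$. Then

$$p_{u_i}/p_{u_2}\propto\big(1-(\beta_i-\beta_2)s\big)^{-d/2}.$$

This ratio is convex in $s$. It is strictly decreasing for $i=1$ and strictly increasing for $i=3$. We can therefore choose $\alpha_1,\alpha_3>0$ so that $\ell=(\alpha_1p_{u_1}+\alpha_3p_{u_3})/p_{u_2}$ equals 1 at both $t_-$ and $t_+$.

By convexity, $(w-a)(1-\ell)\ge0$ on $[-1,1]$. Integrating against $p_{u_2}$ gives

$$(G(u_2)-a)-\alpha_1(G(u_1)-a)-\alpha_3(G(u_3)-a)\ge0.$$

The left side is negative, so (3) holds.

Since $G'(0)>0$, some $u_3>0$ has $G(u_3)>G(0)$. Then (3) with $u_2=0$ gives $G(u_1)\le G(0)$ for all $u_1<0$. Applying (3) to $u_1<u_2<0$ now gives $G(u_2)\ge G(u_1)$. ∎

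**Lemma A.2.** *Let $G$ be analytic in the unit disc with $|G|\le M$ and $G(0)=1$. Suppose that $G$ is nonnegative and nondecreasing on $(-1,0]$.*

*(i) If $h=G'(0)\ge1$, then $M\ge c\,e^{\pi\sqrt h}/h$ for an absolute constant $c>0$.*

*(ii) For $0<u<1$, we have $\log|G(u)|\le\frac4\pi\sqrt u\,\log M$.*

*Proof.* The function $\tanh$ maps the strip $|\operatorname{Im}s|<\pi/4$ onto the unit disc. So $G(-\tanh^2s)$ is bounded by $M$ on the strip and by 1 on the real line. The three-lines theorem at $s=i\arctan\sqrt u$ gives (ii).

For (i) we may assume that $h$ exceeds an absolute constant, because $M\ge1$. Set

$$r=1-h^{-1/2},\qquad a=2r\sqrt h,\qquad\Phi(s)=-\frac d{ds}G(-r\tanh^2s).$$

The function $\Phi$ is odd and analytic near the closed strip. It is nonnegative on $[0,\infty)$, with $\Phi'(0)=2rh$ and $\int_0^\infty\Phi\le1$. On the strip, $|\cosh(x+iy)|^2\ge\frac12\cosh2x$. Cauchy's estimate for $G'$ therefore gives

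$$|\Phi(x+iy)|\le\frac{4M\sqrt h}{\cosh2x}.\tag{4}$$

Let $J_1,Y_1$ be the Bessel functions and $H_1^{(1)},H_1^{(2)}=J_1\pm iY_1$ the Hankel functions. Define

$$k(s)=\frac{H_1^{(1)}(as)}{J_1(as)}=1+i\,\frac{Y_1(as)}{J_1(as)}.$$

We use three classical facts [19].

- As $s\to0$, we have $s^2k(s)\to-4i/(\pi a^2)$.
- The zeros of $J_1$ are real and simple. At a positive zero $j$, the Wronskian identity gives $Y_1(j)J_1'(j)=-2/(\pi j)$.
- In the closed first quadrant, $\theta(z):=H_1^{(1)}(z)/H_1^{(2)}(z)=e^{2i(z-3\pi/4)}(1+O(1/|z|))$ as $|z|\to\infty$.

We have $k(s)=2\theta(as)/(1+\theta(as))$. Thus, for large $a$, $|k|\le8e^{-\pi a/2}$ on the half-line $\operatorname{Im}s=\pi/4$, $\operatorname{Re}s\ge0$. Also, $k$ stays bounded on the segments $\operatorname{Re}s=X_n:=(n+\frac34)\pi/a$, $0\le\operatorname{Im}s\le\pi/4$, as $n\to\infty$.

Integrate $\Phi k$ counterclockwise around $[0,X_n]\times[0,\pi/4]$, with small indentations that exclude $0$ and the poles $j/a$. Take real parts, shrink the indentations, and let $n\to\infty$. The contributions are as follows.

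- The bottom side gives $\int_0^\infty\Phi\le1$, since $\operatorname{Re}k=1$ there.
- The semicircle at $j/a$ gives $\pi\Phi(j/a)Y_1(j)/(aJ_1'(j))\le0$.
- The quarter circle at $0$ gives $-2\Phi'(0)/a^2=-1/r$.
- The left side gives 0, since $\Phi$, $k$ and $ds$ are all purely imaginary there.
- The right side tends to 0 by (4).
- The top side has modulus at most $8e^{-\pi a/2}\cdot\pi M\sqrt h$ by (4).

These contributions sum to zero. Hence

$$h^{-1/2}\le\frac1r-1\le8\pi M\sqrt h\;e^{\pi-\pi\sqrt h},$$

which proves (i). ∎

*Proof of Theorem 3.5.* Assume $I(w)<\infty$. By Lemmas 3.3 and A.1, the function (2) satisfies the hypotheses of Lemma A.2 with $M=S(w)+2I(w)$. Part (i) gives the first bound.

For the second, let $m=h/d=\mathbb E[Tw(T)]\in(0,1)$. The kernel $p_m(t)$ is convex in $t$, so Jensen's inequality gives

$$G(m)\ge p_m(m)=(1-m^2)^{1-d/2}\ge e^{dm^2/6}.$$

Part (ii) now gives $\log M\ge\frac\pi{24}dm^{3/2}$, as claimed. ∎

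*Proof of Corollary 3.6.* The coefficients of $G$ are nonnegative, so $|G(uz)|\le G(u)$ for $|z|<1$. Apply Lemma A.2(i) to $z\mapsto G(uz)$. ∎

### A.4 Proof of Proposition 5.1

We first derive a formula for hardness. The odd moments of $T$ vanish, and $\mathbb ET^{n+2}=\frac{n+1}{d+n}\mathbb ET^n$. This also gives the bound $\mathbb Ee^{aT}\le e^{a^2/2d}$ used in Section 4.

Let $w\propto v=\sum v_nt^n$ with all $v_n>0$. Define probabilities $\omega_n=v_n\mathbb ET^n/\mathbb Ev(T)$ on the even integers, with mean $\bar n$. Then

$$h(w)=\sum_n\omega_n\,\frac d{d+n}\cdot\frac{(n+1)v_{n+1}}{v_n}.$$

For $v=e^{\kappa t}$, the last factor equals $\kappa$, so $h(w_\tau)\le\kappa$. Also $\bar n=\kappa h(w_\tau)/d\le\kappa^2/d$. Jensen's inequality gives

$$\frac\kappa{1+\kappa^2/d^2}\le h(w_\tau)\le\kappa.\tag{5}$$

Now write $B=\sum B_nu^n$. Vandermonde's identity gives

$$B'(u)=\Big(\sum_{j\ge0}\frac{u^j}{j!\,(j+1)!}\Big)^2\ge0.$$

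Moreover $B(-x^2/4)=J_0(x)^2+J_1(x)^2$, because both sides equal 1 at zero and have derivative $-2J_1(x)^2/x$. So $B$ is nonnegative and nondecreasing on $\mathbb R$. The weighting $w\propto B(\beta t)$ is stable by Lemma 3.3. Since $B_n\le16^n/(2n)!$ and $\mathbb EB(\beta T)\ge1$, we get $S(w)\le e^{4\sqrt\beta}$.

It remains to bound the hardness. We have

$$(n+1)^2\frac{B_{n+1}}{B_n}=\frac{2(2n+1)}{n+2}\in[1,4].$$

The lower bound 1 and Jensen's inequality give

$$h(w)\ge\frac\beta{(1+\bar n/d)(1+\bar n)}.$$

The upper bound 4 gives $(n+2)^2(n+1)\omega_{n+2}\le16\beta^2\omega_n/d$. Sum over $n$, and use $n^3\le2n^2(n-1)$ for even $n$. This gives $\bar n^3\le32\beta^2/d$.

Put $x=\kappa^2/d$. Then $\bar n^3\le2^{23}x(1+x)^2$, so $1+\bar n\le256(1+x)$. The hypothesis $1\le\kappa\le d/512$ gives $256(1+x)\le d$. Therefore $h(w)\ge\beta/(512(1+x))=\kappa$. ∎

### A.5 Proof of Proposition 5.2

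We start with a function that does not depend on $\kappa$.

**Lemma A.3.** *For every $\epsilon>0$ there is a power series $\Psi$, with nonnegative coefficients and radius of convergence greater than 1, such that $\Psi(0)=1$, $|\Psi|<1$ on $[-1,0)$, and*

$$\log(2\Psi(1))\le(\pi/4+\epsilon)\sqrt{2\Psi'(0)}.$$

*Proof.* For $b>0$ write $f(s)=e^{b\arctan s}=\sum q_ns^n$ and $y_n=nq_n$. The equation $(1+s^2)f'=bf$ gives $y_0=0$, $y_1=b$ and

$$y_{n+1}-2y_n+y_{n-1}=(b/n-2)y_n\qquad(n\ge1).$$

By induction, $y_n$ is increasing while $n\le b/2$. So $q_n>0$ for $0\le n\le b/2$. Since $\operatorname{Re}\arctan s\le\pi/4$ on the disc, Cauchy's estimate gives $|q_n|\le e^{b\pi/4}$ for all $n$.

Fix $0<r<1$ and let

$$A(t)=\cosh\big(b\arctan(r\sqrt t)\big)=\sum_jq_{2j}r^{2j}t^j.$$

Then

$$A(1)\ge\tfrac12e^{b\arctan r},\qquad\sum_{n>b/2}|q_n|r^n\le\frac{e^{b(\pi/4+\frac12\log r)}}{1-r}.$$

Integrating $1/(1+x^2)<1/(2x)$ over $(r,1)$ gives $\pi/4+\frac12\log r<\arctan r$. For large $b$, the tail is therefore smaller than $A(1)$.

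It follows that every partial sum $\sum_{j\le J}q_{2j}r^{2j}$ is positive. If $2J\le b/2$, all its terms are positive. Otherwise it differs from $A(1)$ by at most the tail. These partial sums are the coefficients of $A(t)/(1-t)$.

Set $\Psi(t)=A(r^2t)/(1-r^2t)$. It has nonnegative coefficients and converges for $|t|<r^{-2}$. For $0\le x\le1$ we have $A(-x)=\cos(b\operatorname{artanh}(r\sqrt x))$, so $|\Psi|<1$ on $[-1,0)$. Finally,

$$\sqrt{2\Psi'(0)}\ge br^2,\qquad\Psi(1)\le\frac{e^{b\pi/4}}{1-r^2}.$$

Choose $r$ close to 1 and then $b$ large. ∎

Fix this $\Psi$. The constants below may depend on $\epsilon$. Let $L_j$ be the Legendre polynomials and put

$$K_n=\frac1{n^2}\sum_{j<n}(2j+1)L_j.$$

Then $K_n(1)=1$, and orthogonality gives $\int_{-1}^1K_n^2=2/n^2$. We use three standard properties [18].

- We have $L_j(x)=\sum_i\binom ji\binom{j+i}i(\frac{x-1}2)^i$. Hence $K_n$ has nonnegative coefficients in $x-1$, and $K_n(x)\le e^{n^2(x-1)/2}$ for $x\ge1$.
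- For $x\ge1$ we have $L_j(x)\le(2x)^j$. Hence $K_n(x)\le(2x)^n$.
- On compact subsets of $(-1,1)$ we have $L_j=O(j^{-1/2})$. Hence $K_n=O(n^{-3/2})$ there.

Define

$$n=\Big\lceil(1+2\epsilon)\sqrt{2\kappa/\Psi'(0)}\Big\rceil,\qquad v(t)=1+(1+\epsilon)\kappa\int_0^tK_n(\Psi(s))^2\,ds.$$

The function $v$ is nondecreasing, has nonnegative coefficients, and has the required value and derivative at zero.

To check positivity, choose $\delta>0$ with $\Psi'\ge(1-\epsilon)\Psi'(0)$ on $[-\delta,0]$. On that interval substitute $x=\Psi(s)$. On $[-1,-\delta]$, the values of $\Psi$ lie in a compact subset of $(-1,1)$. Therefore

$$1-v(-1)\le(1+\epsilon)\kappa\Big(\frac2{(1-\epsilon)\Psi'(0)n^2}+O(n^{-3})\Big)\le\frac{1+\epsilon}{(1-\epsilon)(1+2\epsilon)^2}+O(\kappa^{-1/2}).$$

This is less than 1 for large $\kappa$.

On $[0,1]$, convexity gives $\Psi(t)-1\le\Psi(1)t$. So

$$v(t)\le1+2\kappa t\,e^{n^2\Psi(1)t}\le e^{C\kappa t}.$$

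On $[-1,0]$ we have $v\le1$. Finally,

$$\log v(1)\le2n\log(2\Psi(1))+O(\log\kappa)\le(1+2\epsilon)(\pi+4\epsilon)\sqrt\kappa+O(\log\kappa).$$

For large $\kappa$ this is at most $(\pi+13\epsilon)\sqrt\kappa$. ∎

### A.6 Proof of Theorem 4.1

(i) Since $\kappa\le d$, inequality (5) shows that every admissible $w$ has $h(w)\ge\kappa/2$. For large $\kappa$, Theorem 3.5 gives the lower bound. For bounded $\kappa$, it suffices that $S(w)\ge1+h(w)\ge3/2$ by Lemma 3.3.

For the upper bound, use Proposition 5.1 and (5) when $\kappa\le d/512$. Otherwise use InfoNCE, for which $\log S\le\kappa\le\sqrt{512}\,\kappa^{3/2}d^{-1/2}$.

(ii) Here $h(w_\tau)=(1-o(1))\kappa$ by (5). The function $e^{\pi\sqrt h}/h$ is increasing for $h\ge1$, so Theorem 3.5 gives the lower bound.

For the upper bound, fix $\epsilon$ and take $w\propto v$ from Proposition 5.2. It is nondecreasing and stable. Using $e^x\le1+xe^x$ and Cauchy–Schwarz,

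$$1\le\mathbb Ev(T)\le\mathbb Ee^{C\kappa|T|}\le1+\frac{C\kappa}{\sqrt d}\big(2e^{2C^2\kappa^2/d}\big)^{1/2}\longrightarrow1.$$

All coefficients of $v$ and all moments of $T$ are nonnegative, so $h(w)\ge v'(0)/\mathbb Ev(T)$. This is eventually at least $\kappa$, and then $w$ is $\tau$-robust. Also $\log S(w)\le\log v(1)\le(\pi+13\epsilon)\sqrt\kappa$. Let $\epsilon\downarrow0$. ∎

### A.7 Proof of Theorem 5.3

**Step 1: the divergence.** Take $v$ from Proposition 5.2 with parameter $\epsilon'=\min(\epsilon/14,1/4)$. Let $\tilde v$ be a Taylor polynomial of $v$ plus $\frac{\epsilon'}2e^t$. If the degree is large enough, then $\tilde v>0$ and $\tilde v'>0$ on $[-1,1]$. Moreover,

$$\tilde v'(0)/\tilde v(0)>\kappa,\qquad\tilde v(1)\le v(1)+1.$$

The Taylor coefficients $\tilde v_j$ are positive and satisfy $j\tilde v_j\le C_1\tilde v_{j-1}$ for some $C_1$.

Extend $\tilde v$ from $[-1,1]$ to a positive $C^1$ function on $\mathbb R$ that has positive derivative, is integrable at $-\infty$, and is unbounded at $+\infty$. Nothing so far depends on $d$.

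Set $w=\tilde v/\mathbb E\tilde v(T)$. Let $t_0\in(-1,1)$ solve $w(t_0)=1$, and let $H$ be the antiderivative of $w$ with $H(t_0)=t_0$. Then $\phi=H^*$ is continuous, strictly convex and superlinear on $[0,\infty)$. It satisfies $\phi(1)=0$, $\phi^*=H$ and $w_\phi=w$, with $\lambda_0=0$.

As in Appendix A.6, $h(w)\ge\tilde v'(0)/\mathbb E\tilde v(T)$, which exceeds $\kappa$ for large $d$. Also $S(w)\le v(1)+1\le e^{(\pi+\epsilon)\sqrt\kappa}$ for small $\tau$.

The normalizer lies in $[1,\tilde v(1)]$. So there are constants $0<c_0\le2$ and $C_2$, independent of $d$, with $c_0\le w'\le C_2$ on $[-3,3]$. For any $\rho$ and $x$, the optimal $\lambda$ solves $\int w(t-\lambda)\rho(dy)=1$, and hence $|\lambda|\le2$.

**Step 2: a competitor has small similarities.** Suppose that $\mathcal U_\phi(\rho)\le\mathcal U_\phi(U)$, and let $\bar x$ be the mean of $\rho$. On $[-3,3]$,

$$s+\tfrac{c_0}2(s-t_0)^2\le H(s)\le s+\tfrac{C_2}2(s-t_0)^2.$$

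The left inequality and $c_0\le2$ give

$$\mathcal U_\phi(\rho)\ge|\bar x|^2+\frac{c_0}2\Big(\iint t^2\,d\rho\,d\rho-\int\langle x,\bar x\rangle^2d\rho\Big)\ge\frac{c_0}2\iint t^2\,d\rho\,d\rho.$$

The right inequality, with $\lambda=-t_0$, gives $\mathcal U_\phi(U)\le C_2/2d$. Thus $\iint t^2\,d\rho\,d\rho\le C_2/(c_0d)$.

We also have $|w(t)-1|=|\mathbb E[w(t)-w(T)]|\le C_2(|t|+d^{-1/2})$. Consequently

$$\Big(\iint(w(t)-1)^2\,d\rho\,d\rho\Big)^{1/2}\le C_3d^{-1/2},\tag{6}$$

with $C_3$ independent of $d$ and $\rho$.

**Step 3: a competitor is uniform.** Write $D(g)=\iint g(t)\,d\rho\,d\rho-\mathbb Eg(T)$. Then

$$D(t^j)=\Big\|\int x^{\otimes j}\,d(\rho-U)\Big\|^2\ge0.$$

The coefficient bound in Step 1 therefore gives $0\le D(w)\le C_1D(H)$.

By Lemma 3.3 and $\hat w_0=1$, the kernel $w-1$ is positive definite. Let $\mathcal A$ be its integral operator on $L^2(\rho)$. Then $\mathcal A1=Z_\rho-1$, and (6) bounds $\|\mathcal A\|$. Hence

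$$\int(Z_\rho-1)^2d\rho\le\|\mathcal A\|\,\langle1,\mathcal A1\rangle=\|\mathcal A\|\,D(w)\le\frac{C_1C_3}{\sqrt d}D(H).$$

For $|\lambda|\le2$, strong convexity gives

$$\lambda+\int H(t-\lambda)\rho(dy)\ge\int H(t)\rho(dy)+\lambda(1-Z_\rho(x))+\frac{c_0\lambda^2}2\ge\int H(t)\rho(dy)-\frac{(Z_\rho(x)-1)^2}{2c_0}.$$

Integrate over $x$ and use $\mathcal U_\phi(U)=\mathbb EH(T)$. This yields

$$0\ge\mathcal U_\phi(\rho)-\mathcal U_\phi(U)\ge\Big(1-\frac{C_1C_3}{2c_0\sqrt d}\Big)D(H).$$

For large $d$ this forces $D(H)=0$. Every nonconstant Taylor coefficient of $H$ is positive, so $\rho$ and $U$ have the same moments. Hence $\rho=U$. ∎
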